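\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand\av[1]{\langle#1\rangle}
\newcommand\E{\mathbb{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\ii{\mathrm{i}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Spectra of noisy and smoothly weighted random networks
  below the outlier threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Community structure appears in the spectrum of a random network as a set of
eigenvalues outside a continuous band. It has been argued that the spectrum
holds no evidence of the communities once the last of these has merged with
the band. When degrees are unequal this does not follow from known limits on
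community detection, because other methods can still succeed. We prove that
below the outlier threshold the joint distributions of all the eigenvalues,
with and without communities, are mutually contiguous, so that no test based
on eigenvalues has vanishing error. We assume finitely many types of vertex
and a spectral density that is positive throughout a single band. The result
holds for graphs whose average degree is at least a small power of their size
and whose communities are balanced within each degree class, provided the
adjacency matrix is perturbed by Gaussian noise of arbitrarily small fixed
relative strength. For networks with smoothly distributed weights it holds
for the exact eigenvalues of the modularity matrix, with no noise added. In
that setting we also prove a four moment theorem, in total variation, for the
entire spectrum.
\end{abstract}

\maketitle

\section{Introduction}

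The eigenvalues of a network are among the most common summaries of its
large-scale structure. In a random network of large average degree most of
them form a continuous band, and communities produce a few outliers. As the
communities weaken the outliers approach the band and are absorbed by
it~\cite{NN12}, in a transition of the kind found by Baik, Ben Arous, and
P\'ech\'e~\cite{BBP}. Zhang, Nadakuditi, and Newman~\cite{ZNN} extended this
picture to networks with unequal degrees. They concluded that beyond the last
transition the spectrum retains nothing of the communities, and that the
network cannot be told from one without them.

The absence of an outlier is, however, a statement about a few eigenvalues,
and a test may use all of them. Two arguments are known to exclude every such
test. For two equal groups with equal expected degrees, the graphs themselves
cannot be reliably distinguished below the transition~\cite{MNS,Banerjee}.
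For Gaussian matrices of constant variance, rotational invariance gives a
formula for the likelihood ratio of the eigenvalues~\cite{OMH,MRZ}. Neither
argument survives unequal degrees or non-Gaussian weights. There is then no
invariance, and structure that produces no outlier can often be found by
reweighting the matrix~\cite{AC,PKK} or transforming its
elements~\cite{PWBM}. One must separate the information in the eigenvalues
from the information in the matrix.

Other work has examined particular functions of the spectrum, such as linear
statistics~\cite{CL} and the graph energy~\cite{BPF}. Closest to the present
question, Chen and Li~\cite{ChenLi} show that hardness for low-degree
polynomials rules out eigenvalue tests. We are concerned with models in which
detection may be easy and only the eigenvalues fail.

In this paper we prove that the outlier threshold is the threshold for all
tests based on eigenvalues, in two models. Both have finitely many types of
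vertex and a density that is positive throughout a single band. The first is
the graph model of Ref.~\cite{ZNN}, with average degree between
$n^\epsilon$ and $n$ and communities balanced within each degree class,
observed through arbitrarily weak Gaussian noise of fixed relative strength.
The second is the modularity matrix of a network with smoothly distributed
weights, whose eigenvalues are observed exactly. For this second model we
show further that, below the threshold, the distribution of the whole
spectrum is determined in total variation by four moments of the weights.
The four moment theorem of Tao and Vu~\cite{TV} needs no smoothness but
concerns a bounded number of eigenvalues at a time. Finally, we exhibit
graphs that are easily distinguished although their noisy spectra are not.

The proofs borrow three ideas from the theory of universality: the coupling of
Dyson Brownian motions introduced by Bourgade, Erd\H{o}s, Yau, and
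Yin~\cite{BEYY}, Bourgade's transport of their difference along
characteristics~\cite{Bourgade}, and the reverse heat flow of Erd\H{o}s
\textit{et~al.}~\cite{EPRSY}. The step added here is to couple the
log-determinants of the two matrices first. The flow then brings the two
spectra so close that a further Gaussian perturbation hides their difference.

\section{The model}

Each of $n$ vertices has one of finitely many types, which occur in fixed
positive rational proportions, and $n\to\infty$ through values for which
these proportions are exact. A number $w_i>0$ and a vector
$x_i\in\mathbb{R}^{q-1}$ depend only on the type of vertex~$i$. The first
sets its degree and the second its community. Angle brackets denote averages
over vertices. In each of the models below, the \textit{null model} is
obtained by setting every $x_i$ to zero.

For the \textit{graph model} we assume that
\begin{equation}
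\av{w}=1,\qquad \sum_{i:\,w_i=w}x_i=0\quad\text{for every }w,
\label{eq:balance}
\end{equation}
and we let the average degree satisfy $n^\epsilon\le c\le n$ for some fixed
$\epsilon>0$. The adjacency matrix is $A=P+P^T$, where the $n^2$ elements of
$P$ are independent Poisson variables with
\begin{equation}
\E P_{ij}=\frac{c\,w_iw_j+\sqrt c\;x_i\cdot x_j}{2n}.
\label{eq:graph}
\end{equation}
This is the model of Ball, Karrer, and Newman~\cite{BKN} used in
Ref.~\cite{ZNN}, with parameter vectors $(cw_i,c^{3/4}x_i)$. The scaling is
the one on which the transition takes place. Vertex $i$ has expected degree
$cw_i$ with or without communities.

We observe the eigenvalues of $A/\sqrt c+\sqrt t\,W$. Here $W$ is an
independent matrix from the Gaussian orthogonal ensemble, with
$\E W_{ij}^2=(1+\delta_{ij})/n$, and $t>0$ is fixed but as small as we like.
When $c=o(n/\log n)$ the noise removes no information from the matrix itself,
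since with high probability $A$ can be recovered by rounding.

The \textit{weighted model} is the symmetric matrix
\begin{equation}
H_{ij}=\frac{x_i\cdot x_j}{n}
  +\sqrt{\frac{(1+\delta_{ij})S_{ij}}{n}}\;\xi_{ij}.
\label{eq:weighted}
\end{equation}
Here $S_{ij}=S_{ji}>0$ depends only on the types of $i$ and~$j$, and the
$\xi_{ij}$ with $i\le j$ are independent copies of a variable $\xi$ with mean
zero and variance one. This is a modularity matrix, meaning that the mean
weights of the null model have been subtracted. Condition~\eqref{eq:balance}
is not required. We assume that $\xi$ is \textit{smooth}: all its moments are
finite, it has a positive, infinitely differentiable density~$p$, and each
ratio $p^{(k)}/p$ is bounded by a polynomial. Finite Gaussian mixtures and
the logistic distribution are examples.

For the graph model put $S_{ij}=w_iw_j$. In both models the band is described
by the equations
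\begin{equation}
-\frac1{m_i(z)}=z+\frac1n\sum_j(S_{ij}+t)\,m_j(z),\qquad \Im z>0 .
\label{eq:qve}
\end{equation}
For $t>-\min S_{ij}$ the following facts are known~\cite{AEK1}. There is a
unique solution with $\Im m_i>0$, and it extends continuously to the real
axis. The average $\av m$ is the Stieltjes transform
$\int\rho_t(y)\,\dd y/(y-z)$ of a continuous even density~$\rho_t$, and each
$m_i$ is the transform of a probability measure with the same support. The
density is positive on finitely many intervals and vanishes at their ends
like a square root or a cube root.

Throughout the paper we make the \textit{single band assumption}, that the
set where $\rho_0>0$ is one interval $(-e_0,e_0)$. The strength of the
communities is measured by
\begin{equation}
\Theta=\text{largest eigenvalue of }\
  \frac1n\sum_i|m_i(e_0)|\,x_ix_i^T ,
\label{eq:theta}
\end{equation}
with $m_i$ taken at $t=0$. When $x$ and $w$ are independent under the vertex
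average, $\Theta=1$ is the transition calculated in Ref.~\cite{ZNN}.

Two sequences of distributions are \textit{mutually contiguous} if every
sequence of events whose probability tends to zero under one also has
probability tending to zero under the other. A test whose false alarm rate
vanishes then has vanishing power. One cannot ask for the distributions to
merge completely, since the sum of the eigenvalues has fluctuations of order
one and the communities shift it by $\av{|x|^2}$.

\section{Comparison of the spectra}

In this section we prove the following three results.

\begin{theorem}\label{th:graph}
Consider the graph model, with Eq.~\eqref{eq:balance},
$n^\epsilon\le c\le n$, and the single band assumption. If $\Theta<1$, then
for every fixed $t>0$ the distributions of the spectrum of
$A/\sqrt c+\sqrt t\,W$ with and without communities are mutually contiguous.
If $\Theta>1$, then for all sufficiently small $t\ge0$ the second largest
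eigenvalue distinguishes them with error tending to zero.
\end{theorem}

\begin{theorem}\label{th:weighted}
Consider the weighted model, with smooth $\xi$ and the single band
assumption. If $\Theta<1$, the distributions of the exact spectrum of $H$
with and without communities are mutually contiguous. If $\Theta>1$, the
largest eigenvalue distinguishes them with error tending to zero.
\end{theorem}

\begin{theorem}\label{th:four}
Consider two weighted models with the same $S_{ij}$ and~$x_i$, satisfying the
single band assumption and $\Theta<1$. If their variables $\xi$ and
$\tilde\xi$ are smooth and have the same first four moments, then the total
variation distance between the distributions of their spectra tends to zero.
\end{theorem}

We first locate the eigenvalues roughly. We then show that two spectra can be
coupled very closely if the log-determinants of the matrices are close away
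from the band. Finally we couple the log-determinants in each model. The
letter $C$ denotes constants independent of~$n$, and \textit{overwhelming
probability} means probability $1-O(n^{-k})$ for every~$k$.

\subsection{The spectral band}

\begin{lemma}\label{lem:band}
There is $t_0\in(0,1)$ such that for $|t|\le t_0$ the density $\rho_t$ is
supported on an interval $[-e_t,e_t]$, on which
$C^{-1}\sqrt{e_t-|y|}\le\rho_t(y)\le C$. The edge $e_t$ and the quantity
$\Theta_t$, defined as in Eq.~\eqref{eq:theta} but at parameter~$t$, are
continuous in~$t$.
\end{lemma}

\begin{pf}
Let $s_0=\frac12\min S_{ij}$ and $s=s_0+t$, and let $m_i^*$ and $\rho^*$
correspond to the parameter $-s_0$. By uniqueness in Eq.~\eqref{eq:qve},
$m_i(z)=m_i^*(\omega)$ with $\omega=z+s\av{m(z)}$. Thus $\rho_t$ is the free
convolution of $\rho^*$ with a semicircle of variance~$s$, which
Biane~\cite{Biane} describes as follows. Put
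\[
I(u,v)=\int\frac{\rho^*(y)\,\dd y}{(u-y)^2+v^2},\qquad
v_s(u)=\inf\{v\ge0: I(u,v)\le1/s\}.
\]
As $\omega$ runs along the curve $u+\ii v_s(u)$, the point
$z=\omega-s\av{m^*(\omega)}$ runs homeomorphically along the real line, and
$\rho_t(z)=v_s(u)/\pi s$.

The function $I(u,0)$ is lower semicontinuous, and it is infinite on the
support of~$\rho^*$. By the single band assumption the set where it exceeds
$1/s_0$ is an interval. Its minimum over the convex hull of the support
therefore exceeds $1/s_0$, and so also exceeds $1/s$ for $s$ near~$s_0$.
Outside the hull it is strictly monotone. Hence $v_s>0$ exactly on an
interval $(-u_s,u_s)$, whose ends lie outside the hull and depend
continuously on~$s$.

Near these ends $I$ and the real part of $z$ are smooth functions of
$(u,v^2)$, and both partial derivatives of $I$ are nonzero. This gives the
square root bound there. Away from the ends $v_s$ is bounded below by
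compactness, and $v_s\le\sqrt s$ everywhere. Finally
$m_i(e_t)=m_i^*(u_s)$, which gives the continuity.
\end{pf}

We take $t_0$ small enough that $\Theta_t$ stays on the same side of~1
as~$\Theta$.

Let $V$ be the matrix with rows $x_i^T/\sqrt n$. For the graph model let $u$
be the unit vector proportional to $(w_i)$, and let
$\alpha=\sqrt c\,\av{w^2}$. We call a matrix \textit{admissible with
offset~$t$} if it has the form
\[
H=X+VV^T\qquad\text{or, for the graph model,}\qquad H=X+VV^T+\alpha uu^T,
\]
where $X$ is symmetric, its elements are independent up to symmetry, and for
some fixed $\epsilon'\in(0,\frac12)$:
\begin{enumerate}
\item $n\E X_{ij}^2=(1+\delta_{ij})(S_{ij}+t)+O(n^{-\epsilon'})$;
\item each element is a sum of independent centered terms bounded by
  $n^{-\epsilon'}$, or a limit of such sums in distribution and in variance.
\end{enumerate}
The matrix $A/\sqrt c$ is admissible with offset zero, and adding
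$\sqrt s\,W$ increases the offset by~$s$. When the term $\alpha uu^T$ is
present we call the largest eigenvalue the \textit{leading} eigenvalue. All
other eigenvalues are \textit{band} eigenvalues. We number eigenvalues in
decreasing order, and write $\gamma_i(t)$ for the point with mass $i/n$ to
its right under~$\rho_t$.

\begin{lemma}\label{lem:confine}
Let $H$ be admissible with offset $|t|\le t_0$.

(a) If $\Theta<1$, there is $a\in(0,\frac12)$, depending only on $\epsilon'$
and the model parameters, such that with overwhelming probability every band
eigenvalue satisfies $|\lambda_i-\gamma_i(t)|\le n^{-a}$, and any leading
eigenvalue is $\alpha+O(1)$. This holds uniformly in~$t$, and uniformly when
all $x_i$ are multiplied by a factor in $[0,1]$.

(b) If $\Theta>1$, then with overwhelming probability $H$ has an eigenvalue
in $[e_t+C^{-1},C]$.
\end{lemma}

\begin{pf}
Suppose first that $X$ is Gaussian. At the cost of a perturbation of norm
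$O(n^{-\epsilon'})$ we may take its variances to be exactly $(S_{ij}+t)/n$.
By the rigidity and anisotropic laws of Ref.~\cite{AEK2}, there is $a_0>0$
for which the following hold with overwhelming probability, uniformly in~$t$.
The spectrum of $X$ lies within $n^{-a_0}$ of $[-e_t,e_t]$, and for given
unit vectors $v,v'$ and $\Im z\ge n^{-a_0}$,
\begin{equation}
\Bigl|v^T(X-z)^{-1}v'-\sum_im_i(z)v_iv_i'\Bigr|\le n^{-a_0}.
\label{eq:iso}
\end{equation}
For real $y\ge e_t+n^{-a_0/3}$, comparison with $z=y+\ii n^{-a_0}$ gives
\begin{equation}
V^T(y-X)^{-1}V=\frac1n\sum_i|m_i(y)|\,x_ix_i^T+o(1).
\label{eq:secular}
\end{equation}
The number of eigenvalues of $X+VV^T$ above $y$ equals the number of
eigenvalues of this matrix above~1, and $|m_i(y)|$ decreases with~$y$. So
there is none if $\Theta<1$. There is also none below $-e_t-n^{-a_0}$,
because $VV^T$ is positive semidefinite.

If $\Theta>1$ there is an eigenvalue above some fixed $y>e_t$. In the graph
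model, append $\sqrt{\alpha'}\,u$ to $V$ as a column, with $\alpha'$ a large
constant. The new cross terms in Eq.~\eqref{eq:secular} are $o(1)$ by
Eq.~\eqref{eq:balance}, so two eigenvalues now exceed~$y$. This remains true
when $\alpha'$ is raised to~$\alpha$, and by interlacing the second stays
bounded.

For general $X$ we use the spectral universality theorem of Brailovskaya and
van Handel~\cite{BvH}. It applies to a deterministic symmetric matrix plus a
sum $X$ of independent centered symmetric matrices of norm at most~$R$. Put
$\sigma^2=\|\E X^2\|$ and $\sigma_*^2=\sup\E(v^TXv')^2$ over unit vectors.
The theorem says that, with probability at least $1-n\exp(-y)$, the spectrum
is within Hausdorff distance
$C(\sigma_*y^{1/2}+R^{1/3}\sigma^{2/3}y^{2/3}+Ry)$ of the spectrum of the
Gaussian matrix with the same mean and covariance. Here $\sigma\le C$,
$\sigma_*\le Cn^{-1/2}$, and $R\le n^{-\epsilon'}$, and the bound passes to
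limits of sums. Taking $y=\log^2n$ proves~(b), and bounds the extreme
eigenvalues of $X+VV^T$ in~(a).

Replacing the summands of $X$ one at a time by Gaussians~\cite{Chatterjee}
changes the mean of $n^{-1}\tr(H-z)^{-1}$ by
$O(n^{-\epsilon'}(\Im z)^{-4})$. Changing a row and column changes this
normalized trace by $O(1/(n\Im z))$, so it concentrates by Azuma's
inequality. With Eq.~\eqref{eq:iso} and Bai's smoothing
inequality~\cite{BS}, the empirical distribution function is therefore within
a negative power of $n$ of that of~$\rho_t$. The lower bound of
Lemma~\ref{lem:band} turns this into the bound on $\lambda_i-\gamma_i$.
Adding $\alpha uu^T$ preserves the bound for $i\ge2$ by interlacing, and
Weyl's inequality locates~$\lambda_1$.
\end{pf}

\subsection{Coupling of the eigenvalues}

Write $L_H(z)=\sum_j\log(z-\lambda_j)$ for the log-determinant of $z-H$, with
branch cuts running vertically downward from the eigenvalues.

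Assume $\Theta<1$. Let $H$ and $\tilde H$ be admissible matrices on one
probability space, with a common offset $|t'|\le t_0/2$. Either may have
communities or not, and the term $\alpha uu^T$ is present in both or in
neither. Let $\eta=n^{-b}$ for a fixed $0<b\le a/20$, and let
$\eta^{1/4}\le t\le t_0/2$. For a sufficiently large constant~$K$, define
\[
\mathcal D=\bigl\{\omega:\ |\omega|\le K,\ \Im\omega\ge0,\
  \dist(\omega,[-e_{t'},e_{t'}])\ge t^2/K\bigr\}.
\]
With $f=L_H-L_{\tilde H}$, we measure the difference between the matrices by
\begin{equation}
D=\sup_{\omega\in\mathcal D,\ \Im\omega\ge\eta}
 \Bigl(|f'(\omega)|+\frac{|\Im f(\omega)|}{\Im\omega}\Bigr).
\label{eq:D}
\end{equation}

\begin{lemma}\label{lem:couple}
If $D$ is bounded in probability, the spectra $\lambda$ and $\tilde\lambda$
of $H+\sqrt t\,W$ and $\tilde H+\sqrt t\,W$ can be coupled so that, with
probability tending to one,
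\[
n\sum_{\rm band}(\lambda_i-\tilde\lambda_i)^2\le C(t^2D^2+\eta).
\]
The constants $C$ and $K$ do not depend on $t$ or~$t'$.
\end{lemma}

\begin{pf}
The argument has four steps.

\textit{1. The flow.} The spectrum of $H+\sqrt s\,W$ is distributed as the
solution at time $s$ of Dyson's equations
\begin{equation}
\dd\lambda_i=\sqrt{\frac2n}\,\dd B_i
  +\frac1n\sum_{j\ne i}\frac{\dd s}{\lambda_i-\lambda_j}.
\label{eq:dbm}
\end{equation}
These have a unique strong solution from any initial spectrum, with no
collisions at positive times~\cite{AGZ}. We start them from the spectra of
$H$ and $\tilde H$ and use the same Brownian motions~$B_i$, independent of
both matrices.

Apply Lemma~\ref{lem:confine} on a fine grid of times, and use the continuity
of the underlying matrix Brownian motion. With overwhelming probability, for
all $s\le t$, the band eigenvalues of both solutions are within $Cn^{-a}$ of
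$\gamma_i=\gamma_i(t'+s)$, and any leading eigenvalues exceed $K+1$. We call
this event \textit{confinement}.

Let $\Delta_i=\lambda_i-\tilde\lambda_i$. With sums over band indices, put
\[
Y^2=n\sum_i\Delta_i^2,\qquad
\mathcal E=\sum_{i\ne j}J_{ij}(\Delta_i-\Delta_j)^2,\qquad
J_{ij}=\frac1{n(\lambda_i-\lambda_j)(\tilde\lambda_i-\tilde\lambda_j)}>0 .
\]
Subtracting the two copies of Eq.~\eqref{eq:dbm} gives
$\dot\Delta_i=\sum_jJ_{ij}(\Delta_j-\Delta_i)+O(1/n)$ under confinement, the
last term coming from the leading eigenvalues. Hence
\begin{equation}
\frac{\dd Y^2}{\dd s}\le-n\mathcal E+CY.
\label{eq:energy}
\end{equation}

\textit{2. The Stieltjes transform.} Let
$g_s(z)=n^{-1}\sum_j(\lambda_j(s)-z)^{-1}$, and condition on the initial
spectrum. We claim that if $\Im z\ge\eta$, $\Im h\ge0$, and
$\zeta=h-g_0(z+sh)$ satisfies $|\zeta|\le\eta/2$, then
\begin{equation}
\bigl(\E|g_s(z)-h|^2\bigr)^{1/2}
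  \le\frac{C}{n\eta^6}+\frac{3|\zeta|}{\eta^2}.
\label{eq:pastur}
\end{equation}
Let $\hat g(z)$ be the unique solution of $\hat g=g_0(z+s\hat g)$ in the upper
half plane. It is the Stieltjes transform of a probability
measure~\cite{Biane}. Uniqueness gives $h-\zeta=\hat g(z+s\zeta)$, so
$|h-\hat g(z)|\le3|\zeta|/\eta^2$.

For $G=(H+\sqrt s\,W-z)^{-1}$, Gaussian integration by parts gives
\[
(H-z-s\E g_s)\,\E G=I+s\E[(g_s-\E g_s)G]+\frac sn\E G^2,
\]
and the Gaussian Poincar\'e inequality bounds the standard deviation of $g_s$
by $C/n\eta^2$. Multiplying by the inverse of the first factor and taking the
trace shows that $\E g_s$ is an allowed value of~$h$, with
$|\zeta|\le C/n\eta^4$. The claim follows by the triangle inequality.

\textit{3. Transport of the log-determinant.} We may restrict to confined
initial spectra with $D\le n^{1/4}$. Fix $s\in[t/2,t]$ and $z=y+\ii\eta$ with
$|y|\le e_{t'+s}$. Put $h=\hat g(z)$ and $\omega=z+sh$, so that
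$h=g_0(\omega)$ and $\Im\omega\ge\eta$.

We check that $\omega\in\mathcal D$. Taking imaginary parts gives
\[
\frac sn\sum_j|\lambda_j(0)-\omega|^{-2}<1 .
\]
Thus $s|h|\le\sqrt s$ and $|\omega|\le K$. If $\omega$ is at distance
$d\le1$ from the initial band, then $d\ge\eta$, and at least $nd^{3/2}/C$
initial eigenvalues lie within $3d$ of it. The same inequality then forces
$d\ge s^2/C$.

Let $z_r=\omega-rh$ for $0\le r\le s$. This path ends at $z$ and has
$\Im z_r\ge\eta$. If $L_r$ is the log-determinant at time~$r$, It\^o's
formula gives
\begin{equation}
\dd L_r(z_r)=\sqrt{\frac2n}\sum_j\frac{\dd B_j}{\lambda_j-z_r}
 +\Bigl[\frac n2h^2-\frac n2\bigl(g_r(z_r)-h\bigr)^2
 -\frac12g_r'(z_r)\Bigr]\dd r .
\label{eq:ito}
\end{equation}
The same formula holds for the second solution, with the same $h$ and~$z_r$.
When we subtract, the terms $nh^2/2$ cancel.

Equation~\eqref{eq:pastur} applies at $(r,z_r)$, with $\zeta=0$ for the first
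solution and $|\zeta|=|f'(\omega)|/n$ for the second. The squared terms in
Eq.~\eqref{eq:ito} thus have mean at most $Cn^{-1/2}\eta^{-12}$. Under
confinement $|g_r'-\tilde g_r'|\le Cn^{-a}\eta^{-3}$, and the difference of
the martingales has quadratic variation at most $Cn^{-2a}\eta^{-4}$. Without
confinement both are at most $C\eta^{-2}$. Writing $f_s=L_s-\tilde L_s$, we
obtain
\[
\E|f_s(z)-f(\omega)|\le Cn^{-a}\eta^{-12}\le C\eta^8 .
\]

Let $y$ run over a grid of spacing $\eta$ in the band. Call the time $s$
\textit{good} if $|f_s(z)-f(\omega)|\le\eta$ and $|g_s(z)-h|\le\eta$ at every
grid point. By Markov's inequality and Fubini's theorem, with probability
tending to one the other times in $[t/2,t]$ have total length at most~$\eta$.
Since $\Im\omega=\eta+s\Im h$, at good times
\begin{equation}
|\Im f_s(z)|\le D\bigl(2\eta+t\Im g_s(z)\bigr)+\eta .
\label{eq:coarse}
\end{equation}

\textit{4. Relaxation.} Fix a good time and assume confinement. We have
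$\Im f_s(z)=\sum_j\Delta_j\pi_j(z)$, where $\pi_j(z)$ is the average of
$\eta/|y'-z|^2$ over $y'$ between $\tilde\lambda_j$ and~$\lambda_j$. The
leading eigenvalues contribute $O(\eta)$ to this sum.

For a band index $i$ take the grid point $z$ nearest to~$\gamma_i$, and let
$\Pi$ be the sum of $\pi_j(z)$ over the band. Because $n^{-a}\ll\eta$, the
weight $\pi_j$ is comparable to $\eta/[(\gamma_i-\gamma_j)^2+\eta^2]$. With
Lemma~\ref{lem:band} this gives
\[
\pi_j\le Cn\eta J_{ij}\quad(j\ne i),\qquad
\Pi\ge\frac nC\Im g_s(z),\qquad \Pi\ge\frac nC\sqrt\eta .
\]
Now
\[
\Pi\Delta_i=\Im f_s(z)+O(\eta)+\sum_{\rm band}\pi_j(\Delta_i-\Delta_j).
\]
Using Eq.~\eqref{eq:coarse}, the Cauchy--Schwarz inequality, and
$\sqrt\eta\le t$, we find
\[
\Delta_i^2\le\frac C{n^2}(tD+\sqrt\eta)^2
  +C\sqrt\eta\sum_{j\ne i}J_{ij}(\Delta_i-\Delta_j)^2 .
\]
Summing over $i$ gives $Y^2\le C(tD+\sqrt\eta)^2+C\sqrt\eta\,n\mathcal E$.

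Let $Y_*$ be a large constant multiple of $tD+\sqrt\eta$. By
Eq.~\eqref{eq:energy}, $\dot Y\le-Y/(C\sqrt\eta)$ at good times when
$Y\ge Y_*$, and $\dot Y\le C$ at all times. Since $Y(t/2)\le n$,
\[
Y(t)\le Y_*+C\eta+n\exp\Bigl(-\frac{t/2-\eta}{C\sqrt\eta}\Bigr).
\]
The last term is smaller than any power of~$n$, because $t\ge\eta^{1/4}$.
\end{pf}

To pass from the coupling to the distributions we add a second, independent
copy of $\sqrt t\,W$. By orthogonal invariance the spectrum of
$H+\sqrt{2t}\,W$ is distributed as that of
$\operatorname{diag}(\lambda)+\sqrt t\,W$, and likewise for~$\tilde H$. Given
$\lambda$ and $\tilde\lambda$, these two matrices are Gaussian and differ
only in their means. Their likelihood ratio has second moment $\exp\chi$,
where
\begin{equation}
\chi=\frac n{2t}\sum_{i=1}^n(\lambda_i-\tilde\lambda_i)^2 .
\label{eq:chi}
\end{equation}
Let $\mathbb P$ and $\tilde{\mathbb P}$ be the distributions of the two
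spectra at noise level~$2t$. By the Cauchy--Schwarz inequality, for any
event~$\mathcal A$ and any~$M$,
\[
\mathbb P(\mathcal A)\le\Pr(\chi>M)
  +\exp(M/2)\,\tilde{\mathbb P}(\mathcal A)^{1/2},
\]
and the same holds with the roles reversed. So \textit{the spectra are
mutually contiguous if $\chi$ is bounded in probability.} Their total
variation distance is at most $\E\min(1,\sqrt\chi)$, which vanishes if
$\chi\to0$ in probability.

\subsection{Coupling of the log-determinants}

To apply Lemma~\ref{lem:couple} we need a joint distribution for $H$ and
$\tilde H$ that makes $D$ small. We obtain it by duality. Let
$\Omega\subset\mathbb C$ be open with bounded area, and let
$\Gamma\subset\Omega$ be compact and at distance at least $d$ from the
boundary. Let $\mathcal H$ be the square-integrable analytic functions
on~$\Omega$, regarded as a real Hilbert space.

\begin{lemma}\label{lem:dual}
Let $L$ and $\tilde L$ be integrable random elements of~$\mathcal H$, and let
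$\sigma>0$. Suppose that $|\E\Phi(L)-\E\Phi(\tilde L)|\le\beta$ for every
smooth $\Phi:\mathcal H\to\mathbb R$ whose $k$th derivative has
Hilbert--Schmidt norm at most $\sqrt{k!}\,\sigma^{1-k}$ for all $k\ge1$. Then
there is a coupling with
$\E\sup_\Gamma|L-\tilde L|\le Cd^{-2}(\sigma+\beta)$.
\end{lemma}

\begin{pf}
Let $N$ be the random analytic function whose coefficients in an orthonormal
basis of $\mathcal H$ are independent standard Gaussians. The mean value
inequality gives $\E|N(z)|^2\le Cd^{-2}$ within distance $d/2$ of~$\Gamma$,
and then $\nu^2:=\E\sup_\Gamma|N|^2\le Cd^{-4}$.

Let $\Phi_0$ be 1-Lipschitz for the supremum norm on~$\Gamma$, and put
$\Phi(L)=\E\Phi_0(L+\sigma N)$. Then $|\Phi-\Phi_0|\le\sigma\nu$. For
fixed~$L$, the Hermite expansion gives
\[
\sum_{k\ge1}\frac{\sigma^{2k}}{k!}\|\Phi^{(k)}(L)\|_{\rm HS}^2
 =\operatorname{Var}\Phi_0(L+\sigma N)\le\sigma^2\nu^2 .
\]
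So the hypothesis applies to $\Phi/\nu$, and
$|\E\Phi_0(L)-\E\Phi_0(\tilde L)|\le\nu(2\sigma+\beta)$. The
Kantorovich--Rubinstein theorem provides the coupling.
\end{pf}

A coupling of two log-determinants extends to the matrices by drawing each
matrix from its conditional distribution.

\subsection{Spectrum of the weighted network}

We begin with Theorem~\ref{th:four}. Take $a$ from Lemma~\ref{lem:confine}
with $\epsilon'=\frac15$, and set $b=\min(a/20,1/100)$, $\eta=n^{-b}$, and
$t=\eta^{1/4}$.

The reverse heat flow extracts a Gaussian component of this size from~$\xi$.
For $v=2t/S_{ij}$ and a large fixed~$k$, put
\[
p_v=\sum_{l<k}\frac{(-v/2)^l}{l!}\,p^{(2l)} .
\]
Convolve $p_v$ with the Gaussian density of variance $v$ and differentiate
in~$v$. The sum telescopes, leaving a term of $L^1$ norm $O(v^{k-1})$. The
convolution is therefore within $O(v^k)$ of $p$ in~$L^1$. We choose $k$ so
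that $v^k=O(n^{-10})$.

For a small fixed $\varrho\in(0,1)$, smoothness gives $|p_v/p-1|\le\frac12$
on $[-v^{-\varrho},v^{-\varrho}]$. Outside this interval every moment of
$|p_v|$ is $O(v^k)$. Restrict $p_v$ to the interval, normalize it, and center
it, to obtain a variable~$\xi'$. This variable is bounded by $n^{1/4}$ and
has bounded moments. Its first four moments are fixed by those of $\xi$ up to
$O(n^{-10})$, and in particular its variance is $1-v+O(n^{-10})$.

Hence $H$ is within $O(n^{-8})$ in total variation of $H_0+\sqrt{2t}\,W$,
where $H_0$ is admissible with offset~$-2t$. Construct $\tilde H_0$ from
$\tilde\xi$ in the same way.

We apply Lemma~\ref{lem:dual} with $\sigma=n^{-1/10}$ and
\[
\Omega=\{|z|<K+2,\ \Im z>\eta/4\},\qquad
\Gamma=\{|z|\le K+1,\ \Im z\ge\eta/2\}.
\]
On $\Omega$ the $l$th derivative of a log-determinant with respect to one
matrix element is $O(\eta^{-l})$, whatever the matrix. The first five
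derivatives of $\Phi(L)$ with respect to that element are thus
$O(\sigma^{-4}\eta^{-5})$.

Now exchange the elements of $H_0$ for those of $\tilde H_0$ one at a time.
The Taylor terms through fourth order agree up to negligible errors, and each
remainder is $O(n^{-5/2}\sigma^{-4}\eta^{-5})$. So we may take
$\beta=Cn^{-1/10}\eta^{-5}$. By Lemma~\ref{lem:dual} and Cauchy's estimate
there is a coupling with
\[
\E D\le Cn^{-1/10}\eta^{-8}\to0 .
\]
Lemma~\ref{lem:couple} gives $\chi\le C(tD^2+\eta/t)$ with probability
tending to one. So $\chi\to0$ in probability, which proves
Theorem~\ref{th:four}.

We turn to Theorem~\ref{th:weighted}. We have just seen that $H$ is close in
total variation to an admissible matrix, so the case $\Theta>1$ follows from
Lemma~\ref{lem:confine}. Let $\Theta<1$.

A centered distribution on three points with moments $\mu_2>0$, $\mu_3$,
$\mu_4$ exists whenever $\mu_2\mu_4>\mu_3^2+\mu_2^3$. The moments of $\xi$
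satisfy this strict inequality because $\xi$ has a density. It remains true
when the second cumulant is lowered slightly and the others are kept. So
there is a variable $\tilde\xi$ with the same four moments as $\xi$ that is
the sum of a three-valued variable and an independent Gaussian of fixed
positive variance. It is smooth. By Theorem~\ref{th:four} we may replace
$\xi$ by $\tilde\xi$, both with and without communities.

The two matrices are now $X+VV^T+\sqrt{2t}\,W$ and $X+\sqrt{2t}\,W$, for a
small \textit{fixed} $t$ and an admissible $X$ with offset~$-2t$. We use the
same $X$ in both. The eigenvalues $\lambda_j$ of $X+VV^T$ and
$\tilde\lambda_j$ of $X$ satisfy $\lambda_j\ge\tilde\lambda_j$, and
\[
f(\omega)=\sum_j\int_{\tilde\lambda_j}^{\lambda_j}\frac{\dd y}{y-\omega},
\qquad \sum_j(\lambda_j-\tilde\lambda_j)=\tr VV^T=\av{|x|^2}.
\]
By Lemma~\ref{lem:confine} all these intervals stay a fixed distance
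from~$\mathcal D$, so $D\le C$ with overwhelming probability. Then $\chi$ is
bounded in probability by Lemma~\ref{lem:couple}, which proves
Theorem~\ref{th:weighted}.

\subsection{Spectrum of the adjacency matrix}

The case $\Theta>1$ of Theorem~\ref{th:graph} follows from
Lemma~\ref{lem:confine}, so let $\Theta<1$. Adding more noise acts on the
spectrum as a Markov kernel and preserves contiguity. It is therefore enough
to treat noise level $2t$ for small fixed~$t$, and constants may now depend
on~$t$.

Two new difficulties arise. The graph with communities is not a low-rank
perturbation of the null graph, so there is no obvious coupling of the
log-determinants. In addition, the leading eigenvalue contributes to
Eq.~\eqref{eq:chi}. We deal with these in turn.

Write $\tau=c^{-1/2}$, $H=\tau A$, and $G(z)=(H-z)^{-1}$. We interpolate
between the two models by multiplying $x_i\cdot x_j$ in Eq.~\eqref{eq:graph}
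by $s\in[0,1]$. Let $T^{ij}$ be the change in $A$ when $P_{ij}$ increases by
one. Differentiating the Poisson probabilities gives, for bounded~$F$,
\begin{equation}
\frac{\dd}{\dd s}\E F(H)=\frac1{2n\tau}\sum_{ij}(x_i\cdot x_j)\,
  \E\bigl[F(H+\tau T^{ij})-F(H)\bigr].
\label{eq:interp}
\end{equation}

Let $d=t^2/10K$, and let $\Omega_k$ be the open $kd$-neighborhood
of~$\mathcal D$. Let $\mathcal G$ be the event that all band eigenvalues are
within $d$ of $[-e_0,e_0]$ and the leading one lies in $[K+1,n]$. On this
event $L_H$ is analytic in $\Omega_3$, and $\|G(z)\|\le C$ in $\Omega_3$ and
its mirror image.

We set $L_H$ and $G$ to zero off~$\mathcal G$. With overwhelming probability,
uniformly in~$s$, the matrix $H$ and all the matrices $H+\tau T^{ij}$ lie
in~$\mathcal G$, so this cutoff contributes negligibly to every estimate
below. We also fix $R$ with $n\tau^R\le n^{-1/2}$. An expansion in $\tau$
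inside Eq.~\eqref{eq:interp} may then be stopped at order $R$ with error
$O(n^{-1/2})$.

The first step is to show that the diagonal of the resolvent is nearly
uncorrelated with the communities. For a product
$\psi(l)=G_{ll}(z_1)\cdots G_{ll}(z_k)$ with $k\le R$, and with points in
$\Omega_3$ or its mirror image, put $Z_\psi=n^{-1}\sum_lx_l\psi(l)$.

\begin{lemma}\label{lem:diag}
Uniformly in $s$ and $\psi$, $\E|Z_\psi|^2\le C/n$.
\end{lemma}

\begin{pf}
Let $M$ be the supremum of $(\E|Z_\psi|^2)^{1/2}$. Resampling the edges from
one vertex to the vertices of smaller or equal index changes $G$ by a matrix
of rank at most two and bounded norm. It therefore changes $Z_\psi$ by
$O(1/n)$, and the Efron--Stein inequality gives a variance of $O(1/n)$.

At $s=0$ the mean of $\psi(l)$ depends only on~$w_l$, so $\E Z_\psi=0$ by
Eq.~\eqref{eq:balance}. To bound the derivative in $s$ we use
Eq.~\eqref{eq:interp} and the resolvent series $\sum_k G(-\tau T^{ij}G)^k$.
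Each resulting monomial of order $\tau^k$, with $1\le k\le R$, contains at
least two \textit{links}, meaning factors $G_{li}$ or~$G_{lj}$. Its other
factors are of the form $G_{ll}$, $G_{ii}$, $G_{jj}$, or~$G_{ij}$. It is
summed over $i,j,l$ with weight $\tau^{k-1}n^{-2}x_l(x_i\cdot x_j)$.

If a factor $G_{ij}$ is present, we sum two links over~$l$, which gives
$O(1)$. The contribution is at most
$Cn^{-2}\sum_{ij}|G_{ij}|\le Cn^{-1/2}$.

Otherwise the sums over $i$ and $j$ factor. Such a sum is $O(1)$ if it
contains two or more links. If it contains exactly one, it is the $l$th
element of $G$ applied to a vector with bounded elements. In both cases its
squares add up to $O(n)$ over~$l$. So if each sum contains a link, the
contribution is $O(1/n)$.

If one sum contains no link, it equals $nZ_{\psi'}$ for a product $\psi'$ of
at most $R$ factors. In this case $k\ge2$, because the first-order term
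contains $G_{li}G_{lj}$. The contribution is $O(\tau|Z_{\psi'}|)$.

Altogether $M\le Cn^{-1/2}+C\tau M$, and $\tau\to0$.
\end{pf}

Since $Z_\psi$ is analytic in each of its arguments, the mean value
inequality improves this to $\E\sup|Z_\psi|^2\le C/n$, with the supremum over
points in $\Omega_2$ and its mirror image.

We now apply Lemma~\ref{lem:dual} with $\Omega=\Omega_2$, with $\Gamma$ the
closure of~$\Omega_1$, and with $\sigma=1$. Adding one edge changes the
log-determinant by
\[
\ell_{ij}(z)=\log\bigl[(1+\tau G_{ij})^2-\tau^2G_{ii}G_{jj}\bigr].
\]
Put $F=\Phi(L_H)$ in Eq.~\eqref{eq:interp} and expand $\Phi$ about~$L_H$. Its
derivatives there do not depend on $i$ and~$j$, and have bounded
Hilbert--Schmidt norms. So it suffices to bound the mean of
\[
\sup\Bigl|\frac1{n\tau}\sum_{ij}(x_i\cdot x_j)\,
  \ell_{ij}(z_1)\cdots\ell_{ij}(z_r)\Bigr|,\qquad 1\le r\le R .
\]
The supremum is again over $\Omega_2$ and its mirror image, which accounts
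for real and imaginary parts. We expand in~$\tau$. A monomial of order
$\tau^k$ is of one of three kinds.
\begin{enumerate}
\item It has no factor $G_{ij}$. Its contribution is then
  $\tau^{k-1}nZ_\psi\cdot Z_{\psi'}$, whose supremum has mean $O(1)$.
\item It has exactly one such factor. Its contribution is $\tau^{k-1}/n$
  times a bilinear form of $G$ on vectors with bounded elements, and so is
  $O(1)$.
\item It has two or more. Its contribution is $O(1)$, because
  $\sum_{ij}|G_{ij}|^2\le Cn$.
\end{enumerate}
Integrating over $s$ gives $\beta\le C$. Hence the two graphs can be coupled
so that $\sup_\Gamma|f|$ is bounded in probability.

When both graphs lie in $\mathcal G$, they have equally many eigenvalues on
each side of any real point of~$\Gamma$, so $f$ is real there. Cauchy's
estimate bounds $f'$ within $d/2$ of~$\mathcal D$. For $\Im\omega\le d/2$ we
bound $\Im f(\omega)$ by integrating $f'$ up from the real axis. This gives
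$D\le C\sup_\Gamma|f|$. By Lemma~\ref{lem:couple}, the band eigenvalues make
a contribution to $\chi$ that is bounded in probability.

It remains to show that the leading eigenvalues differ by $O(n^{-1/2})$ in
probability. We show that this is so under any coupling. Write
$H+\sqrt t\,W=B+\alpha uu^T$, where $\|B\|\le C$ with overwhelming
probability. The leading eigenvalue solves
\begin{equation}
\lambda=\alpha\sum_{k\ge0}\lambda^{-k}\,u^TB^ku .
\label{eq:lead}
\end{equation}
For $\lambda=\alpha+O(1)$, the terms with $k>R$ add up to $O(1/n)$. The
coefficients $\alpha\lambda^{-k}$ with $k\ge1$ are bounded, and the
derivative of the right side in $\lambda$ is $o(1)$. So it is enough to show,
for each fixed~$k$, that $u^TB^ku$ has variance $O(1/n)$ and that its means
in the two models differ by $O(1/n)$.

We have $B=Q+Q^T$, where the $n^2$ elements of $Q$ are independent. The first
cumulant of $Q_{ij}$ is $x_i\cdot x_j/2n$, and its cumulant of order $r\ge2$
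is
\[
\frac1{2n}\bigl(\tau^{r-2}w_iw_j+\tau^{r-1}x_i\cdot x_j+t\,\delta_{r2}\bigr).
\]
Expand $u^TB^ku$ as a sum over walks, each step carrying an element of $Q$
or~$Q^T$. Write the mean of each walk as a sum, over partitions of its steps,
of products of joint cumulants. A cumulant vanishes unless all its steps
carry the same element. Each partition therefore glues the walk into a
connected multigraph with one edge per block, whose vertices are summed
freely from 1 to~$n$.

A multigraph with $v$ vertices and $l$ edges contributes $O(n^{v-l-1})$,
which is $O(1/n)$ unless it is a tree. On a tree we sum over one leaf at a
time. The leaf carries a function of its $w$ alone, so Eq.~\eqref{eq:balance}
removes the term $x_i\cdot x_j$ from its edge, and what remains is a function
of the neighbor's~$w$. Trees thus contribute equally in the two models.

For the variance, only partitions that join the two walks appear. The
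multigraph is again connected and contributes $O(n^{v-l-2})=O(1/n)$. So
$\chi$ is bounded in probability, and Theorem~\ref{th:graph} is proved.

\subsection{Examples}

Take first the weighted model with $S_{ij}=1$ and scalar~$x_i$. The band is
the semicircle and $\Theta=\av{x^2}$. For non-Gaussian weights a
transformation of the elements can reveal a spike with
$\Theta<1$~\cite{PWBM}. Theorem~\ref{th:weighted} shows that, for smooth
weights, no function of the original eigenvalues can do so reliably.
Theorem~\ref{th:four} with $x_i=0$ shows that if $\xi$ is smooth, with
$\E\xi^3=0$ and $\E\xi^4=3$, then the whole spectrum is within $o(1)$ in
total variation of that of the Gaussian orthogonal ensemble.

Take next the graph model with two equal groups, $x_i=\pm x$, having the same
degrees. Then $\Theta=x^2\av{|m(e_0)|}$. The normalized modularity matrix,
with elements
\[
\frac{A_{ij}-cw_iw_j/n}{\sqrt{cw_iw_j}},
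\]
is admissible for the constant profile $S_{ij}=1$, with $x_i$ replaced by
$x_i/\sqrt{w_i}$. By Lemma~\ref{lem:confine} its largest eigenvalue detects
the groups when $x^2\av{1/w}>1$, and it continues to do so under weak noise.
This test needs no vertex labels, because with high probability the $w_i$ can
be read from the degrees.

The two thresholds differ whenever the degrees are unequal. Taking imaginary
parts in Eq.~\eqref{eq:qve} gives $\av{w^2|m|^2}\le1$, and $|m_i(e_0)|$
increases with~$w_i$. For nonconstant $w$ we therefore have
\[
\av{|m(e_0)|}\le\av{w\,|m(e_0)|}\le1<\av{1/w}.
\]

In the worked example of Ref.~\cite{ZNN} the expected degrees are $\kappa$
and $2\kappa$ in equal proportions, and the strength of the communities is
$\theta=c^{3/4}x$. The density comes from a cubic whose discriminant has just
two real zeros, so the single band assumption holds. The outlier appears at
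$\theta\simeq1.494\,\kappa^{3/4}$. Since $c=3\kappa/2$ and $\av{1/w}=9/8$,
the normalized matrix succeeds above $\theta\simeq1.278\,\kappa^{3/4}$.
Between these values the graph is easily told from the null model, but no
test on the noisy adjacency spectrum has vanishing error.

This example also suggests why Theorem~\ref{th:graph} includes noise. Suppose
the exact spectra were contiguous in this range. The spectra that belong only
to graphs passing the normalized test have vanishing null probability, so
they would also have vanishing probability with communities. Almost every
graph of the model would then have a nonisomorphic cospectral mate. This is
the opposite of what is expected of typical graphs~\cite{vDH}.

\section{Conclusions}

For networks with finitely many vertex types and a single band of positive
density, we have shown that the appearance of an outlier marks the threshold
for every test based on eigenvalues. This holds for the exact modularity
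spectrum of a smoothly weighted network. It also holds for the adjacency
spectrum of a graph with polynomially large degrees and communities balanced
within degree classes, under arbitrarily weak fixed noise. In these settings
the first conclusion of Ref.~\cite{ZNN}, that the spectrum loses its evidence
of the communities, is correct in the sense of contiguity. The second, that
the network itself becomes indistinguishable from the null model, fails for
two equal groups with a common nonconstant degree distribution.

We have not treated the critical point $\Theta=1$, spectra with several
bands, or bounded or heavy-tailed degrees. Gaps and localized states would
invalidate the confinement of the eigenvalues on which
Lemma~\ref{lem:couple} depends, so the last of these cases in particular will
need further ideas.

\end{document}
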